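# A Direct Proof of the Convergence Criterion for Vector Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Lutoborski and Temlyakov that characterizes the weakness sequences for which the Vector Weak Greedy Algorithm converges. Sufficiency comes from one inequality for the norm of the residual. Necessity comes from an explicit example defined by two linear recursions. The inequality used for sufficiency also gives the rate of approximation.

## 1 Introduction

The purpose of this paper is to simplify the convergence theory of weak greedy approximation in a Hilbert space. At step $m$, a weak greedy algorithm picks a dictionary element whose inner product with the residual is, in absolute value, at least $t_m$ times the best possible. The question is how small the numbers $t_m$ may be if convergence is to be guaranteed. Temlyakov [10] answered it for approximation of one element. Lutoborski and Temlyakov [7] showed that the answer is the same for simultaneous approximation of finitely many elements.

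The proof in [7] has four ingredients. An argument going back to Jones [4] shows that the residuals form a Cauchy sequence, provided a certain lower limit vanishes for every nonnegative sequence in $\ell_2$. A second argument identifies the limit as zero. A theorem from [10] converts the condition on lower limits into the stated criterion. Finally, necessity is quoted from [10]. That counterexample, as we recall it, develops the construction of Livshits and Temlyakov [6]: it splits coordinates one at a time by runs of a planar "equalizer" procedure, and the runs must be scheduled and their losses estimated.

Recent treatments rest on the same foundation. Borodin and Kopecká [1] extend the criterion to projections onto convex sets, using the Cauchy argument and quoting necessity from [10]. Novikov [8] puts the criterion in closed form, taking the results of [6] and [10] as given.

We prove both directions from the definitions. For sufficiency we estimate the norm of the residual itself, so the Cauchy argument, the identification of the limit and the condition on lower limits are not needed. For necessity we define all steps of a divergent realization by one formula and verify the greedy condition by computing inner products.

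Several ideas are borrowed. Inequality (4) below is the one behind Lemma 3.5 of DeVore and Temlyakov [2]. Combining it with approximation by a finite sum of dictionary elements is a familiar device for greedy algorithms in Banach spaces (see [11, Ch. 6]). Majorants satisfying a condition like (7) occur in [8, Theorem 4.1]. Successive projections onto lines are used in [1, Theorem 3] for a counterexample in the more restrictive case $\sum t_n^2<\infty$. To our knowledge the example of Section 4 is new.

## 2 Basic Notions and Results

Let $H$ be a real Hilbert space. A *dictionary* is a set $\mathcal D$ of unit vectors whose span is dense in $H$. Write
$$\|f\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle f,g\rangle|.$$
Fix a *weakness sequence* $\tau=\{t_n\}_{n\ge1}$, $0\le t_n\le1$.

**Algorithm 1 (Vector Weak Greedy Algorithm, VWGA)** *Start from $f_0^i:=f^i\in H$, $i=1,\dots,N$. For $n=1,2,\dots$:*

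1. *choose $\varphi_n\in\mathcal D$ with*
$$\max_i|\langle f_{n-1}^i,\varphi_n\rangle|\ge t_n\max_i\|f_{n-1}^i\|_{\mathcal D};$$
2. *put $c_n^i:=\langle f_{n-1}^i,\varphi_n\rangle$ and $f_n^i:=f_{n-1}^i-c_n^i\varphi_n$.*

Any infinite sequence of such choices is a *realization*. It *converges* if $\|f_n^i\|\to0$ for every $i$, and *diverges* otherwise. The case $N=1$ is the Weak Greedy Algorithm (WGA) of [9].

Following [10], we write $\tau\in\mathcal V$ if there are integers $0=q_0<q_1<\cdots$ such that, with $\Delta q_s:=q_s-q_{s-1}$,
$$\sum_{s=1}^\infty\frac{2^s}{\Delta q_s}<\infty,\qquad \sum_{s=1}^\infty2^{-s}\sum_{n=1}^{q_s}t_n^2<\infty. \tag{1}$$

The main theorem is Theorem 6 of [7]. Its case $N=1$ is the criterion of [10].

**Theorem 1** *Let $N\ge1$. Every realization of the VWGA with weakness sequence $\tau$ converges, for all $H$, $\mathcal D$ and $f^1,\dots,f^N\in H$, if and only if $\tau\notin\mathcal V$.*

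Sufficiency is proved in Section 3 and necessity in Section 4. Section 5, which is not needed for Theorem 1, recovers the rate estimate of [7].

## 3 Convergence of the VWGA for $\tau\notin\mathcal V$

For a given realization put
$$a_n:=\Big(\sum_{i=1}^N|c_n^i|^2\Big)^{1/2},\qquad E_n:=\sum_{i=1}^N\|f_n^i\|^2.$$
Since $\|f_n^i\|^2=\|f_{n-1}^i\|^2-|c_n^i|^2$, the norms $\|f_n^i\|$ do not increase with $n$, and
$$E_n=E_{n-1}-a_n^2,\qquad \sum_{n=1}^\infty a_n^2\le E_0. \tag{2}$$
The choice of $\varphi_n$ gives
$$t_n\|f_{n-1}^i\|_{\mathcal D}\le a_n,\qquad i=1,\dots,N. \tag{3}$$
Taking the inner product of $f_m^i=f^i-\sum_{j\le m}c_j^i\varphi_j$ with $f_m^i$, we get
$$\|f_m^i\|^2\le\langle f_m^i,f^i\rangle+\|f_m^i\|_{\mathcal D}\sum_{j=1}^m|c_j^i|. \tag{4}$$

The next two lemmas show that divergence forces $\tau\in\mathcal V$.

**Lemma 1** *Suppose that some realization diverges. Then there are a constant $C$ and numbers $0\le\alpha_n\le1/4$ with $\sum\alpha_n^2<\infty$ and $\sum\alpha_n=\infty$ such that*
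$$t_n\le C\alpha_nb_{n-1}\quad(n\ge1),\qquad\text{where } b_n:=1+\sum_{j=1}^n\alpha_j. \tag{5}$$

**Proof.** There are $i$ and $\delta>0$ with $\|f_m^i\|\ge\delta$ for all $m$. Choose a finite linear combination $h$ of elements of $\mathcal D$ with $\|f^i-h\|\le\delta/2$. Let $M$ be the sum of the absolute values of its coefficients. Then
$$\langle f_m^i,f^i\rangle=\langle f_m^i,f^i-h\rangle+\langle f_m^i,h\rangle\le\tfrac12\|f_m^i\|^2+M\|f_m^i\|_{\mathcal D}.$$
Insert this in (4) with $m=n-1$, multiply by $t_n$ and use (3). The result is
$$\frac{\delta^2}{2}\,t_n\le a_n\Big(M+\sum_{j<n}a_j\Big).$$
By (2), we may take $\alpha_n:=\varepsilon(a_n+1/n)$ with a sufficiently small $\varepsilon>0$. ∎

**Lemma 2** *The conclusion of Lemma 1 implies $\tau\in\mathcal V$.*

**Proof.** Let $q_s$ be the first $n\ge0$ with $b_n\ge2^{s/2}$. Then $q_0=0$ and $b_{q_s}\le2^{s/2}+1/4$. Hence, for $s\ge1$,
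$$\sum_{q_{s-1}<n\le q_s}\alpha_n\ge2^{s/2}-2^{(s-1)/2}-\frac14\ge\frac{2^{s/2}}{10}. \tag{6}$$
In particular $q_s>q_{s-1}$. Applying the Cauchy inequality to (6) and summing over $s$ gives
$$\sum_{s=1}^\infty\frac{2^s}{\Delta q_s}\le100\sum_{n=1}^\infty\alpha_n^2<\infty.$$
If $1\le n\le q_s$, then $b_{n-1}^2<2^s$. Therefore, by (5),
$$\sum_{s=1}^\infty2^{-s}\sum_{n=1}^{q_s}t_n^2=\sum_{n=1}^\infty t_n^2\sum_{s:\,q_s\ge n}2^{-s}\le2\sum_{n=1}^\infty\frac{t_n^2}{b_{n-1}^2}\le2C^2\sum_{n=1}^\infty\alpha_n^2<\infty.$$
Thus (1) holds. ∎

This proves sufficiency in Theorem 1.

Lemma 1 also yields Theorem 3 of [7], that $\sum t_n/n=\infty$ guarantees convergence. Indeed, Hardy's inequality [3, Theorem 326] says that the arithmetic means of a sequence in $\ell_2$ again lie in $\ell_2$. So $\{b_{n-1}/n\}\in\ell_2$, and (5) forces $\sum t_n/n<\infty$.

## 4 Divergence of the VWGA for $\tau\in\mathcal V$

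It is enough to treat $N=1$, because a realization of the WGA for $f$ is a realization of the VWGA for $(f,0,\dots,0)$. We first enlarge $\tau$ and then build the example from the enlarged sequence.

**Lemma 3** *If $\tau\in\mathcal V$, there are numbers $u_n$ such that*
$$\min(1,2t_n)\le u_n\le1,\qquad\sum_{n=1}^\infty\frac{u_n^2}{U_{n-1}}<\infty,\qquad\text{where } U_n:=2+\sum_{k=1}^nu_k. \tag{7}$$

**Proof.** Take $q_s$ from (1), let $I_s:=\{n:q_{s-1}<n\le q_s\}$, and put
$$u_n:=\min\big(1,\;2t_n+2^s/\Delta q_s\big),\qquad n\in I_s.$$
For large $s$ we have $2^s/\Delta q_s\le1$, and so $\sum_{n\in I_s}u_n\ge2^s$. Consequently, for large $s$, we have $U_{n-1}\ge2^{s-1}$ on $I_s$ and
$$\sum_{n\in I_s}\frac{u_n^2}{U_{n-1}}\le16\cdot2^{-s}\sum_{n\in I_s}t_n^2+4\,\frac{2^s}{\Delta q_s}.$$
The right side is summable by (1). ∎

**Lemma 4** *If (7) holds, then the WGA with weakness sequence $\tau$ has a divergent realization for some $H$, $\mathcal D$ and $f$.*

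**Proof.** Let $e',e'',e_0,e_1,\dots$ be orthonormal vectors in $\ell_2$. Start from $v_0:=e_0$ and $x_0:=e_0+(e'+e'')/\sqrt2$, and define
$$v_n:=(1-u_n)v_{n-1}+\sqrt{2u_n-u_n^2}\;e_n,\qquad x_n:=x_{n-1}+u_nv_n. \tag{8}$$
Thus $x_n$ moves in a direction $v_n$ that forgets the fraction $u_n$ of its past at each step. The $n$th residual will be a positive multiple of $x_n$.

The vector $e_n$ is orthogonal to $v_{n-1}$ and $x_{n-1}$, so induction gives
$$\|v_n\|=1,\qquad\langle x_n,v_n\rangle=1.$$
Put $r_n:=\|x_n\|^2$. Then $r_0=2$ and $r_n=r_{n-1}+2u_n-u_n^2\ge r_{n-1}+u_n$, whence $r_n\ge U_n$.

*The dictionary.* For $n\ge0$ define
$$d_n:=\sqrt{1-1/r_n},\qquad\varphi_n:=\frac1{d_n}\Big(\frac{x_n}{r_n}-v_n\Big).$$
The numbers $d_n$ are nondecreasing and lie in $[1/\sqrt2,1)$. The identities above give
$$\|\varphi_n\|=1,\qquad\langle x_n,\varphi_n\rangle=0,\qquad\langle v_n,\varphi_n\rangle=-d_n. \tag{9}$$
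Let $\mathcal D:=\{e',e'',\varphi_0,\varphi_1,\dots\}$ and let $H$ be its closed span. It contains $f:=x_0=\sqrt2\,(e'+e''-\varphi_0)$.

*The residuals.* Since $x_{n-1}=x_n-u_nv_n$, we obtain from (9)
$$\langle x_{n-1},\varphi_n\rangle=u_nd_n,\qquad x_{n-1}-u_nd_n\varphi_n=\Big(1-\frac{u_n}{r_n}\Big)x_n. \tag{10}$$
So if we start from $f$ and select $\varphi_n$ at step $n$, the residual $f_n$ is a positive multiple of $x_n$, and
$$\|f_n\|^2=\|f_{n-1}\|^2\Big(1-\frac{u_n^2d_n^2}{r_{n-1}}\Big).$$
The numbers $u_n^2d_n^2/r_{n-1}$ are at most $1/2$, and they are summable by (7). Hence $\lim\|f_n\|>0$.

*The greedy condition.* It remains to check that these selections are allowed. By homogeneity and (10), this means
$$t_{m+1}\|x_m\|_{\mathcal D}\le u_{m+1}d_{m+1},\qquad m\ge0. \tag{11}$$
We estimate the inner product of $x_m$ with each element of $\mathcal D$. To begin with,
$$\langle x_m,e'\rangle=\langle x_m,e''\rangle=1/\sqrt2\le d_{m+1}.$$
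For $j\le k$ write $p_{j,k}:=\prod_{l=j+1}^k(1-u_l)$, with $p_{j,j}=1$.

Let $j\le m$. For $k>j$ we have $e_k\perp\varphi_j$, so (8) and (9) give $\langle v_k,\varphi_j\rangle=-d_jp_{j,k}$. Also $u_kp_{j,k}\le u_kp_{j,k-1}=p_{j,k-1}-p_{j,k}$. Since $x_m=x_j+\sum_{k=j+1}^mu_kv_k$ and $x_j\perp\varphi_j$, telescoping gives
$$|\langle x_m,\varphi_j\rangle|=d_j\sum_{k=j+1}^mu_kp_{j,k}\le d_j\le d_{m+1}.$$

Let $j>m$. By (8) we have $\langle x_m,v_j\rangle=p_{m,j}$, so
$$\langle x_m,\varphi_j\rangle=\frac1{d_j}\Big(\frac{\langle x_m,x_j\rangle}{r_j}-p_{m,j}\Big). \tag{12}$$
The coordinates of $x_n$ are nonnegative and nondecreasing in $n$, so $0\le\langle x_m,x_j\rangle\le r_j$. Both terms in the parentheses therefore lie in $[0,1]$, and $|\langle x_m,\varphi_j\rangle|\le\sqrt2\le2d_{m+1}$.

Altogether $\|x_m\|_{\mathcal D}\le2d_{m+1}$. If $u_{m+1}<1$, then $2t_{m+1}\le u_{m+1}$ by (7), and (11) follows.

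If $u_{m+1}=1$, then $\langle x_m,v_k\rangle=p_{m,k}=0$ for all $k>m$. For $j>m$, formula (12) becomes
$$\langle x_m,\varphi_j\rangle=\frac{r_m}{r_jd_j}.$$
This is positive and nonincreasing in $j$, and by (10) it equals $d_{m+1}$ at $j=m+1$. Hence $\|x_m\|_{\mathcal D}=d_{m+1}$, and (11) holds in this case too. ∎

Lemmas 3 and 4 give necessity, and the proof of Theorem 1 is complete.

## 5 Rate of Approximation of the VWGA

Let $\mathcal A_1(\mathcal D,M)$ be the closure of the set of finite sums $\sum\lambda_kg_k$ with $g_k\in\mathcal D$ and $\sum|\lambda_k|\le M$. For constant $t_n=t$ and $f^i\in\mathcal A_1(\mathcal D,M)$, Theorem 8 of [7] states that
$$E_m\le M^2N^{1+\gamma}(1+mt^2/N)^{-\gamma},\qquad\gamma:=\frac t{2N+t}.$$
The estimate below implies this one, since $2t/\sqrt N\ge t^2/N$ and $t/(2\sqrt N+t)\ge\gamma$. We claim no novelty for its exponent, which we recall from the work of Leviatan and Temlyakov [5]. The monotone product in the proof is the device of [2] and [9].

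**Theorem 2** *Let $t_n=t\in(0,1]$ for all $n$, and let $f^1,\dots,f^N\in\mathcal A_1(\mathcal D,M)$. Then*
$$\sum_{i=1}^N\|f_m^i\|^2\le M^2N\Big(1+\frac{2mt}{\sqrt N}\Big)^{-t/(2\sqrt N+t)}.$$

**Proof.** By homogeneity take $M=1$. Then $E_0\le N$ and $\langle f_m^i,f^i\rangle\le\|f_m^i\|_{\mathcal D}$. Put $\kappa:=t/\sqrt N\le1$ and $B_m:=\sqrt N+\sum_{j\le m}a_j$. Sum (4) over $i$, using (3) and $\sum_i|c_j^i|\le\sqrt N\,a_j$. After a shift of the index this gives
$$\kappa E_{m-1}\le a_mB_{m-1}. \tag{13}$$
By (2), (13) and the inequality $(1+y)^\kappa\le1+\kappa y$ for $y\ge0$,
$$E_m\le E_{m-1}\Big(1-\frac{\kappa a_m}{B_{m-1}}\Big),\qquad B_m^\kappa\le B_{m-1}^\kappa\Big(1+\frac{\kappa a_m}{B_{m-1}}\Big).$$
Thus $E_mB_m^\kappa$ is nonincreasing, and so it is at most $N^{1+\kappa/2}$. Inequality (13) also gives $B_m^2\ge B_{m-1}^2+2\kappa E_{m-1}$, whence
$$B_m^2\ge N+2\kappa mE_m\ge(1+2\kappa m)E_m.$$
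Therefore $E_m^{1+\kappa/2}(1+2\kappa m)^{\kappa/2}\le N^{1+\kappa/2}$, which is the assertion. ∎

## References

[1] P.A. Borodin and E. Kopecká, *Convergence of remote projections onto convex sets*, arXiv:2312.17574.

[2] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[3] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[4] L. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist. **15** (1987), 880–882.

[5] D. Leviatan and V.N. Temlyakov, *Simultaneous approximation by greedy algorithms*, Adv. Comput. Math. **25** (2006), 73–90.

[6] E.D. Livshits and V.N. Temlyakov, *On convergence of weak greedy algorithms*, Trudy Mat. Inst. Steklova **232** (2001), 236–247.

[7] A. Lutoborski and V.N. Temlyakov, *Vector greedy algorithms*, J. Complexity **19** (2003), 458–473. Theorem numbers refer to IMI Preprint 2002:10, University of South Carolina.

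[8] M. Novikov, *A closed-form convergence criterion for the weak greedy algorithm*, arXiv:2606.14467 (2026).

[9] V.N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

[10] V.N. Temlyakov, *A criterion for convergence of weak greedy algorithms*, Adv. Comput. Math. **17** (2002), 269–280.

[11] V.N. Temlyakov, *Greedy Approximation*, Cambridge University Press, 2011.
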